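\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,indentfirst,dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathds 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The limits of maximum entropy and generalized empirical likelihood for dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many generalized empirical likelihood (GEL) estimators are maximum entropy solutions for a prior on the weights of the observations. For dependent data, we determine what can be achieved over all joint priors that do not depend on the sample. Every such estimator stays at a normalized distance of order $\delta_n$ from efficient GMM in a Gaussian linear model, where $\delta_n$ is the value of a semidefinite program attached to the dependence network. When $\delta_n\to0$, a determinantal empirical likelihood attains this rate in all smooth, well identified models with summable fourth cumulants. An efficient prior exists if and only if the network can be split into small clusters at negligible cost. Thus there is none on an expander of bounded degree, where two-step GMM is efficient. In a class of Gaussian models we also find the optimal prior and its exact asymptotic loss.
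\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be observations, possibly dependent, and let $\theta_0\in\Theta\subset\R^d$ be identified by the conditions
\begin{equation}\label{model}
\E\,\Phi(\theta_0,X_i)=0,\qquad i=1,\dots,n,
\end{equation}
for a known function $\Phi$ with values in $\R^k$, $k\ge d$. The generalized method of moments (GMM) of Hansen \cite{Han} combines the sample moments through an estimate of their covariance. Empirical likelihood (EL) \cite{Owe,QL} and its generalizations (GEL) instead reweight the sample until the conditions hold. For i.i.d.\ data, reweighting costs nothing. Newey and Smith \cite{NS} even show that, after bias correction, EL is at least as good as GMM at the next order.

Rochet \cite{Roc} relates GEL to the maximum entropy on the mean (MEM) of Gamboa and Gassiat \cite{GG}. He computes the MEM estimator for an arbitrary joint prior on the weights, and recovers GEL when the weights are i.i.d. The remaining priors are the natural candidates for dependent data. The blockwise EL of Kitamura \cite{Kit}, for example, corresponds to moving sums of exponential variables, and the smoothed or tapered methods of \cite{KS,Ana,Nor,Smi} are built in a similar way. This raises two questions. Which prior is best for a given pattern of dependence? And does the best prior compete with GMM?

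We answer both, for priors that do not depend on the sample. To a dependence network we attach a number $\delta_n$. In a Gaussian linear model, no prior brings the estimator closer to efficient GMM than a multiple of $\delta_n$ standard errors. When $\delta_n\to0$, an explicit prior with exponential marginals attains this rate under standard smoothness, identification and cumulant conditions. For nearest-neighbor dependence, $\delta_n$ has order $n^{-2/5}$ on a line, $n^{-1/3}$ on a square grid and $1$ on an expander of bounded degree, while two-step GMM achieves $n^{-1/2}$ in all three cases. The ranking known for i.i.d.\ data is therefore reversed, whatever the prior. We characterize the networks that admit an efficient prior, and we compute the exact optimal loss in a class of Gaussian models.

Related obstructions are known for particular methods. The rate $n^{-2/5}$ and the quadratic spectral window are optimal among positive semidefinite kernel estimators of a long-run variance \cite{Pri,And}, a barrier that nonlinear variance estimators can break \cite{Pol}. McCullagh \cite{McC} shows that resampling cannot estimate the variance of the mean of a two-way array consistently, and the multiway EL of \cite{CMO} needs a sample-dependent modification in degenerate cases. For network data \cite{KMS}, Leung \cite{Leu} shows that clusters are asymptotically independent exactly when they have low conductance. These results concern quadratic forms, resampling schemes or partitions. A general prior gives an estimator with no useful expansion, and our lower bounds use none. They rest on the weak axiom of revealed preference \cite{Sam}, applied to an exchangeable pair of samples. The exact constant also uses an averaging step modeled on Hildenbrand's proof of the law of demand \cite{Hil}.

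Section \ref{s2} describes the problem and constructs the prior. Section \ref{s3} gives the bounds valid for all priors. The proofs are gathered in Section \ref{s4}.

\section{Estimation under dependence}\label{s2}

A \textit{network} is a known symmetric $n\times n$ matrix $(a_{ij})$ with nonnegative entries, zero diagonal and row sums at most one. It bounds the correlations between observations. The main example is the adjacency matrix of a graph divided by its maximal degree. The network and the law of the sample may vary with $n$, while $\Theta$, $\theta_0$, $k$ and the constant $C$ below are fixed.

We write $\Phi_i(\theta)=\Phi(\theta,X_i)$, $\bar\Phi=n^{-1}\sum_i\Phi_i$ and $\one=(1,\dots,1)^t$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_2$ is the Frobenius norm, and $\|A\|_4=(\tr A^4)^{1/4}$ for symmetric $A$. We call a model \textit{regular} if \eqref{model} and the following conditions hold.
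\begin{description}
\item A.1. The set $\Theta$ is compact and convex, with $\theta_0$ in its interior.
\item A.2. Each $\Phi_i$ is of class $C^2$. It is bounded on $\Theta$, together with its first two derivatives, by a variable $\kappa_i$ with $\E\kappa_i^2\le C$.
\item A.3. We have $\|\E\bar\Phi(\theta)\|\ge\|\theta-\theta_0\|/C$ on $\Theta$, and $V:=n\operatorname{Var}\bar\Phi(\theta_0)\succeq I/C$.
\item A.4. For $i\ne j$, $\|\operatorname{Cov}(\Phi_i(\theta_0),\Phi_j(\theta_0))\|\le Ca_{ij}$. The absolute values of all joint fourth cumulants of the coordinates of $\Phi_1(\theta_0),\dots,\Phi_n(\theta_0)$ have sum at most $Cn$. The entries of $\nabla\bar\Phi(\theta_0)$ and of each $\bar\Phi(\theta)$ have variance at most $C/n$.
\end{description}
Given A.2, the last condition holds for instance under a dependency graph of bounded degree and bounded fourth moments. With $D=\E\nabla\bar\Phi(\theta_0)\in\R^{k\times d}$, our benchmark is
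$$\theta^*=\theta_0-(D^tV^{-1}D)^{-1}D^tV^{-1}\bar\Phi(\theta_0),$$
the linearization of GMM with the optimal weighting matrix. If $O(n)$ of the $a_{ij}$ are nonzero, one can estimate $V$ by summing $\Phi_i\Phi_j^t/n$ over the pairs with $i=j$ or $a_{ij}>0$, at a preliminary $\sqrt n$-consistent value of $\theta$. The resulting two-step estimator satisfies
\begin{equation}\label{gmm}
\sqrt n\,(\hat\theta_{\rm GMM}-\theta^*)=O_P(n^{-1/2}).
\end{equation}

\subsection{Minimum discrepancy estimators}

Let $\mathcal W=\{w\in\R^n:\sum_iw_i=n\}$. A \textit{discrepancy} is a function $\mathcal D:\mathcal W\to[0,\infty]$ that has compact sublevel sets, vanishes at some point $w^0$, and increases along the rays from $w^0$:
\begin{equation}\label{ray}
\mathcal D(w^0+t(w-w^0))<\mathcal D(w)\quad\text{if } 0\le t<1,\ w\ne w^0,\ \mathcal D(w)<\infty.
\end{equation}
It need not be smooth, additive or convex. It may depend on $n$, on the network and even on the law of the sample, but not on the sample itself. The estimator $\hat\theta$ minimizes
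$$\mathcal I(\theta)=\inf\Big\{\mathcal D(w):\ w\in\mathcal W,\ \sum_iw_i\Phi_i(\theta)=0\Big\}.$$
If $\mathcal I\equiv\infty$, the problem is infeasible and we count the error as infinite.

Ordinary GEL has $\mathcal D(w)=\sum_if(w_i)$ for a strictly convex $f\ge0$ with $f(1)=0$. Blocking and tapering replace the $\Phi_i$ by $N$ linear combinations. These are given by an $N\times n$ matrix $A$ whose rows sum to $n/N$, and then $\mathcal D(w)=\inf\{\sum_lf(p_l):A^tp=w\}$. Both are discrepancies.

\subsection{Maximum entropy with correlated weights}

Let $\nu_0$ be a prior on $\R^n$ with mean in $\mathcal W$, whose log-Laplace transform $\Lambda$ is finite near the origin. All our priors are of this kind. The conjugate $\Lambda^*$ is convex, has compact sublevel sets and vanishes only at the mean. It is thus a discrepancy, and it defines the MEM estimator. By convex duality, as in Theorem 2.1 of \cite{Roc},
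\begin{equation}\label{dual}
\mathcal I(\theta)=\sup_{(\gamma,\lambda)\in\R\times\R^k}\big\{n\gamma-\Lambda(\gamma\one+\Phi(\theta,X)\lambda)\big\},
\end{equation}
where $\Phi(\theta,X)$ is the $n\times k$ matrix with rows $\Phi_i(\theta)^t$.

Let $K$ be an $n\times n$ correlation matrix. Draw two independent vectors $g,g'$ from $\mathcal N(0,K)$ and put $W_i=(g_i^2+g_i'^2)/2$. This is a permanental vector \cite{VJ}, with standard exponential marginals. Its law $\nu_K$ has
$$\Lambda(x)=-\log\det(I-T(x)),\qquad T(x)=K^{1/2}\operatorname{diag}(x)K^{1/2},$$
if $T(x)\prec I$, and $\Lambda(x)=\infty$ otherwise. We call the corresponding procedure \textit{determinantal empirical likelihood}. It is Owen's EL when $K=I$. The quality of $K$ is measured by
$$\delta(K)=\frac1n\sum_{i,j}a_{ij}(1-K_{ij})+\frac1n\|K\|_2,\qquad\text{and we set}\quad\delta_n=\min_K\delta(K).$$
This is a semidefinite program that involves only the network. Note that $\delta_n\ge n^{-1/2}$.

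\begin{theorem}[Determinantal empirical likelihood]\label{upper}
Use the prior $\nu_K$ and assume that $\delta(K)\to0$. In every regular model, the MEM weights exist and are positive with probability tending to one, and
$$\sqrt n\,(\hat\theta-\theta^*)=O_P(\delta(K)).$$
Moreover, for each $R$, uniformly over $\|\theta-\theta_0\|\le R/\sqrt n$,
$$2\mathcal I(\theta)=n\bar\Phi(\theta)^tV^{-1}\bar\Phi(\theta)+O_P(\delta(K)).$$
\end{theorem}

If $\sqrt nV^{-1/2}\bar\Phi(\theta_0)$ is asymptotically standard normal, it follows that $2\mathcal I(\hat\theta)$ and $2\mathcal I(\theta_0)-2\mathcal I(\hat\theta)$ have the usual limits $\chi^2_{k-d}$ and $\chi^2_d$.

\section{Dealing with an arbitrary prior}\label{s3}

The lower bounds hold already in the smallest overidentified model,
$$X_i=(y_i,z_i),\qquad\Phi(\theta,X_i)=(y_i-\theta,\ z_i)^t,\qquad\Theta=\R.$$
Here $\hat\theta=\ip{\hat w}{y}/n$, where $\hat w=\hat w(z)$ minimizes $\mathcal D$ subject to $\ip wz=0$. Ties are broken by any measurable function of $z$. A symmetric matrix $B$ is \textit{admissible} if $|B_{ii}|\le1/4$ and $|B_{ij}|\le a_{ij}/4$ for $i\ne j$, which implies $\|B\|\le1/2$. Let $\Pb_B$ be the law under which
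\begin{equation}\label{gauss}
y=\theta_0\one+Bz+(I-B^2)^{1/2}\xi,
\end{equation}
with $z,\xi$ independent standard Gaussian vectors. Put $b=\one^tB\one/n$. Then $\theta^*=\bar y-b\bar z$, and its variance is $(1-b^2)/n$. The model is regular once $\Theta$ is restricted to an interval. For a prior, $\mathcal I$ is convex here, so Theorem \ref{upper} also holds with $\Theta=\R$.

\begin{theorem}[Optimal rate]\label{lower}
For every $n$ and every network there is an admissible $B$ such that, for every discrepancy,
$$\Pb_B\big(\sqrt n\,|\hat\theta-\theta^*|\ge10^{-3}\delta_n\big)\ge10^{-3}.$$
\end{theorem}

Determinantal EL with the best $K$ is therefore rate optimal on every sequence of networks with $\delta_n\to0$.

To evaluate $\delta_n$, let $L=\operatorname{diag}(\sum_ja_{ij})-(a_{ij})$ be the Laplacian, with eigenvalues $0=\mu_1\le\dots\le\mu_n$. We have $n\delta(K)=\tr LK+\|K\|_2$. In an eigenbasis of $L$, the diagonal of $K/n$ is a probability vector. Either its first $j$ entries or the others carry half of its mass, so
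$$\delta_n\ge\tfrac12\min(j^{-1/2},\mu_{j+1}),\qquad1\le j<n.$$
Consider a cube of $\mathbb Z^q$ with $n$ points, where $a_{ij}$ is bounded below for nearest neighbors and $\sum_ja_{ij}\|i-j\|^2$ is bounded. Then $\mu_{j+1}\ge c(j/n)^{2/q}$. On the other hand, $K_{ij}=\exp(-\|i-j\|^2/h^2)$ gives $\delta(K)=O(h^{-2}+(h^q/n)^{1/2})$ for $h\ge1$. Optimizing $j$ and $h$ yields $\delta_n\asymp n^{-2/(q+4)}$. On an expander, $\mu_2$ and hence $\delta_n$ are bounded below. The next result shows that this entails a loss of precision at first order.

\begin{theorem}[Existence of an efficient prior]\label{equiv}
For a sequence of networks, the following are equivalent.
\begin{enumerate}
\item[(i)] There are priors for which both expansions of Theorem \ref{upper} hold in every regular model, with remainders $o_P(1)$.
\item[(ii)] There are discrepancies that give the usual confidence bounds for a Gaussian mean. That is, for every $r>0$, every admissible sequence $B$ and $x\sim\mathcal N(0,I+B)$,
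$$\max\{\ip wx/n:\mathcal D(w)\le r^2/2\}=\bar x+r\sqrt{(1+b)/n}+o_P(n^{-1/2}).$$
\item[(iii)] There are discrepancies that are asymptotically no worse than $\theta^*$ in \eqref{gauss}. That is, for every $m>0$ and every admissible sequence $B$,
$$\limsup_n\Big[\E_B\min\{n(\hat\theta-\theta_0)^2,m\}-(1-b^2)\Big]\le0.$$
\item[(iv)] $\delta_n\to0$.
\item[(v)] There are partitions of $\{1,\dots,n\}$ whose largest class has size $o(n)$, such that the sum of $a_{ij}$ over the pairs in different classes is $o(n)$.
\end{enumerate}
\end{theorem}

So the whole class of discrepancies is efficient on no more networks than those that can be clustered. The conditions fail on expanders of bounded degree, although \eqref{gmm} holds there. They also fail for an $N\times N$ array with $a_{ij}=1/(2N)$ for cells in a common row or column, since then $\mu_2=1/2$.\bigskip

We now look for the exact loss. Let $e_1=\one/\sqrt n,e_2,\dots,e_n$ be an orthonormal basis, and replace \eqref{gauss} by
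\begin{equation}\label{spec}
\ip z{e_j}=\sqrt{f_j}\,\zeta_j,\qquad\ip{y-\theta_0\one}{e_j}=\sqrt{f_j}\,\big((\beta-h_j)\zeta_j+\sigma_j\xi_j\big),
\end{equation}
where the $\zeta_j,\xi_j$ are independent standard normal variables. We assume $f_1=1$, $h_1=0$, $0\le h_j\le C$ and $f_j,\sigma_j^2\in[1/C,C]$. In the Fourier basis, this describes periodic, stationary and reversible series for which the regression coefficient of $y$ on $z$ is largest at frequency zero.

Now $\theta^*=\bar y-\beta\bar z$ is the maximum likelihood estimator for known covariance. The difference $\hat\theta-\theta^*$ does not involve $\xi_1$, so it is independent of $\theta^*$ and is pure added error. Define
\begin{equation}\label{rn}
r_n=\min\Big\{\sum_{j\ge2}\sigma_j^2p_j^2+\Big(\sum_{j\ge2}h_jp_j\Big)^2:\ p_j\ge0,\ \sum_{j\ge2}p_j=1\Big\},
\end{equation}
and let $(p_j)$ be the minimizer.

\begin{theorem}[Exact loss and optimal prior]\label{exact}
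Consider the model \eqref{spec}. If $r_n\to0$, every sequence of discrepancies satisfies
\begin{equation}\label{sharp}
\lim_{m\to\infty}\ \liminf_n\ \E\min\Big\{\frac{n(\hat\theta-\theta^*)^2}{r_n},m\Big\}\ge1.
\end{equation}
Without the condition $r_n\to0$, this holds for every sequence with $\|\hat w-\one\|^2=o_P(n)$.

If $\sum p_j^2\to0$, which is automatic when $r_n\to0$, the Gaussian prior with mean $\one$ and covariance $\sum_{j\ge2}(p_j/f_j)e_je_j^t$ satisfies $\|\hat w-\one\|^2=o_P(n)$. It gives equality in \eqref{sharp}, also with $\limsup$ in place of $\liminf$.
\end{theorem}

When $z$ is white noise, the condition $\|\hat w-\one\|^2=o_P(n)$ only says that the estimator is efficient for independent data, that is, under $\Pb_0$. The program \eqref{rn} is of Pinsker's type \cite{Pin}. If some $h_j$ is positive and $u$ solves $\sum_{j\ge2}h_j(u-h_j)_+/\sigma_j^2=1$, then
$$p_j\propto(u-h_j)_+/\sigma_j^2,\qquad r_n=u\Big/\sum_{j\ge2}(u-h_j)_+/\sigma_j^2.$$

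As an illustration, take a $\Delta$-regular graph and $0<\beta<1$. Let $y$ and $z$ have identity covariances, with $\operatorname{Cov}(y_i,z_j)=\beta/\Delta$ for neighbors and $0$ otherwise. Then $h_j=\beta\mu_j$, $\sigma_j^2=1-\beta^2(1-\mu_j)^2$ and $n\operatorname{Var}\theta^*=1-\beta^2$. On the cycle, Riemann sums give
$$r_n\sim\frac15\Big(\frac\beta2\Big)^{2/5}\Big(\frac{15\pi(1-\beta^2)}{2n}\Big)^{4/5},$$
and $(p_j)$ is asymptotically the quadratic spectral window. Its optimality among kernels thus extends, in this model, to all priors and all discrepancies. The loss amounts to discarding a number of observations of order $n^{1/5}$.

On a random $\Delta$-regular graph with $\Delta\ge3$, $\mu_2$ converges in probability to $\mu=1-2\sqrt{\Delta-1}/\Delta$ \cite{Fri}, and every neighborhood of $\mu$ contains a positive fraction of the eigenvalues \cite{McK}. Hence $r_n\to\beta^2\mu^2$ and $\sum p_j^2\to0$. For $\Delta=10$ and $\beta=0.9$, every discrepancy that is efficient for independent data has an asymptotic mean squared error at least $68\%$ above that of two-step GMM.

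These bounds concern reweighting of the given moment function by a rule fixed in advance. They do not cover prewhitening, added lagged moments, or priors built from the sample. Some restriction of this kind is necessary, since a sample-dependent point mass reproduces any feasible weights.

\section{Proofs}\label{s4}

\subsection{Proof of Theorem \ref{upper}}

Write $\delta=\delta(K)$, so that $\sqrt n\le\|K\|_2\le n\delta$. We have $\tr T(x)=\sum_ix_i$ and $\tr T(x)T(x')=\sum_{i,j}K_{ij}^2x_ix_j'$. By A.2,
\begin{equation}\label{env}
\sup_{|x_i|\le\kappa_i}\|T(x)\|_2=\|T(\kappa)\|_2=O_P(n\delta).
\end{equation}
Let $T_0=K/\|K\|_2$. For $1\le l\le k$, let $T_l(\theta)$ be the image under $n^{-1/2}T$ of the $l$th column of $\Phi(\theta,X)$. We claim that for $l,l'\ge1$, uniformly over $\|\theta-\theta_0\|\le R/\sqrt n$,
\begin{equation}\label{gram}
\tr T_lT_{l'}=V_{ll'}+O_P(\delta),\qquad\|T_l\|_4=O_P(\sqrt\delta),\qquad\tr T_0T_l=O_P(\sqrt\delta).
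\end{equation}
By \eqref{env}, $\|T_l(\theta)-T_l(\theta_0)\|_2=O_P(\delta)$ on this set, so we may take $\theta=\theta_0$. Let $\phi,\psi$ be the columns $l,l'$. Since $1-K_{ij}^2\le2(1-K_{ij})$, the bias of $\tr T_lT_{l'}$ is $O(\delta)$. Next expand
$$\operatorname{Var}\sum_{i,j}K_{ij}^2\phi_i\psi_j\qquad\text{and}\qquad\E\tr T(\phi)^4=\sum_{i,j,i',j'}K_{ij}K_{ji'}K_{i'j'}K_{j'i}\,\E\phi_i\phi_j\phi_{i'}\phi_{j'}$$
into cumulants. The fourth cumulants contribute $O(n)$. Put $\bar a=a+I$ and use $|K_{ij}|\le1$ to drop two factors. Each pairing then contributes at most a constant times
$$\sum_{i,j,i',j'}\bar a_{ii'}\bar a_{jj'}|K_{ij}||K_{i'j'}|\le4\|K\|_2^2.$$
Both quantities are thus $O(n^2\delta^2)$, which proves the first two claims. Finally, $\tr T_0T_l=\sum_i(K^2)_{ii}\phi_i/(\sqrt n\|K\|_2)$. The numbers $(K^2)_{ii}$ are at most $\|K\|\le\|K\|_2$ and sum to $\|K\|_2^2$. The second moment is therefore $O(\|K\|_2/n)$, and \eqref{gram} follows.

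Put $t=(t_0,t')=(\gamma\|K\|_2,\sqrt n\lambda)$ and $T_t=\sum_{l=0}^kt_lT_l$. The concave criterion in \eqref{dual} becomes
\begin{equation}\label{crit}
\log\det(I-T_t)+\tr T_t-\sqrt n\ip{t'}{\bar\Phi(\theta)}.
\end{equation}
Let $G$ be the Gram matrix of $T_0,\dots,T_k$. The critical points solve
$$Gt+\rho(t)=-(0,\sqrt n\bar\Phi(\theta)),\qquad\rho_l(t)=\tr\big[T_t^2(I-T_t)^{-1}T_l\big],$$
and $|\rho_l(t)|\le2\|T_t\|_4^2\|T_l\|_2$ when $\|T_t\|\le1/2$. By \eqref{gram} and block inversion, $G^{-1}=O_P(1)$ and the point $t^\circ=-G^{-1}(0,\sqrt n\bar\Phi(\theta))$ satisfies
\begin{equation}\label{mult}
t_0=O_P(\sqrt\delta),\qquad t'=-\sqrt nV^{-1}\bar\Phi(\theta)+O_P(\delta).
\end{equation}
On the ball of radius $\sqrt\delta$ around $t^\circ$ we have $\|T_t\|\le\|T_t\|_4=O_P(\sqrt\delta)$, hence $\rho(t)=O_P(\delta)$. With probability tending to one, $t\mapsto t^\circ-G^{-1}\rho(t)$ maps this ball into itself. Brouwer's theorem gives a critical point $t=t^\circ+O_P(\delta)$, which is the maximizer and also satisfies \eqref{mult}. At this point,
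$$\log\det(I-T_t)+\tr T_t=-\tfrac12\ip t{Gt}+O(\|T_t\|_2\|T_t\|_4^2)=-\tfrac12\ip{t'}{Vt'}+O_P(\delta).$$
All these bounds are uniform in $\theta$, so the expansion of $\mathcal I$ is proved. The optimal weights are the gradient of $\Lambda$, namely $w_i=(K^{1/2}(I-T_t)^{-1}K^{1/2})_{ii}>0$. By \eqref{env}, uniformly over $|x_i|\le\kappa_i$,
\begin{equation}\label{jac}
\frac1n\sum_i(w_i-1)x_i=\frac1n\tr\big[T_t(I-T_t)^{-1}T(x)\big]=O_P(\delta).
\end{equation}

The function $\mathcal I$ is lower semicontinuous, so $\hat\theta$ exists, and $\mathcal I(\hat\theta)\le\mathcal I(\theta_0)=O_P(1)$. If $\bar\Phi(\hat\theta)\ne0$, let $u$ be its direction. Evaluate \eqref{crit} at $\gamma=0$ and at the negative multiple $\lambda$ of $u$ for which $\|T_t\|_2=1/2$. As $\log(1-x)+x\ge-x^2$ for $|x|\le1/2$, we get
$$n\|\bar\Phi(\hat\theta)\|\le\big(2\mathcal I(\hat\theta)+\tfrac12\big)\|T(\Phi(\hat\theta,X)u)\|_2\le O_P(\sqrt n)+O_P(n\delta)\|\hat\theta-\theta_0\|.$$
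By A.1, A.2 and A.4, $\bar\Phi-\E\bar\Phi$ tends to zero uniformly in probability, so A.3 gives consistency. Moreover
\begin{equation}\label{taylor}
\bar\Phi(\hat\theta)=\bar\Phi(\theta_0)+(D+O_P(n^{-1/2}))(\hat\theta-\theta_0)+O_P(\|\hat\theta-\theta_0\|^2),
\end{equation}
and the singular values of $D$ are at least $1/C$. The last two displays give $\hat\theta-\theta_0=O_P(n^{-1/2})$.

The local analysis thus applies around $\hat\theta$. There the Hessian of \eqref{crit} in $t$ is negative definite, so $\mathcal I$ is differentiable and $\sum_iw_i\nabla\Phi_i(\hat\theta)^t\lambda=0$. With \eqref{mult} and \eqref{jac}, this reads $\sqrt nD^tV^{-1}\bar\Phi(\hat\theta)=O_P(\delta)$. Inserting \eqref{taylor} proves the theorem.

For \eqref{gmm}, the estimate of $V$ is unbiased at $\theta_0$. Its variance is $O(1/n)$ by the pairing bound, applied to the indicator matrix of the $O(n)$ retained pairs. By A.2, the preliminary estimator changes it by $O_P(n^{-1/2})$. The first order condition of GMM and \eqref{taylor} then give the result.

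\subsection{Proof of Theorem \ref{lower}}

From now on $z$ is standard Gaussian, and we write
$$e=\one/\sqrt n,\qquad s=-\ip ez,\qquad v=(\hat w-\one)/\sqrt n.$$
Thus $s$ is standard normal, $\ip ve=0$ and $\ip vz=s$. The following lemma is the source of all the lower bounds.

\begin{lemma}\label{warp}
Let $(z,z')$ be exchangeable. Let $\mathcal E$ be an event, symmetric in $(z,z')$, on which $\ip{w^0}z<0$ and $\ip{w^0}{z'}<0$. Then
$$\Pb\big(\mathcal E,\ \hat w(z)\text{ exists},\ \ip{\hat w(z)}{z'}>0\big)\le\Pb(\mathcal E)/2.$$
The same holds with the three strict inequalities reversed.
\end{lemma}

\noindent\textit{Proof.} On the event considered, the open segment from $w^0$ to $\hat w(z)$ meets the hyperplane $\ip w{z'}=0$. By \eqref{ray} and compactness, $\hat w(z')$ exists and $\mathcal D(\hat w(z'))<\mathcal D(\hat w(z))$. The event is therefore disjoint from its image under the exchange of $z$ and $z'$. The two have the same probability and lie in $\mathcal E$. \hfill$\square$\medskip

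For $0\preceq M\preceq I$ and an independent standard Gaussian vector $\xi'$, the vector
\begin{equation}\label{pair}
z'=(I-M)z+(2M-M^2)^{1/2}\xi'
\end{equation}
is exchangeable with $z$. Given $z$, the variable $\ip{\hat w(z)}{z'}/\sqrt n$ is normal, with
\begin{equation}\label{cond}
\text{mean }-\ip{e+v}{Mz}\quad\text{and variance }\ip{e+v}{(2M-M^2)(e+v)}.
\end{equation}

\begin{lemma}\label{cert}
There are a diagonal matrix $0\preceq Y\preceq I$ and a symmetric matrix $F$ with $\|F\|_2\le1$, such that $L-Y+F\succeq0$ and $\tr Y\ge n\delta_n/6$.
\end{lemma}

\noindent\textit{Proof.} Apply the minimax theorem to $\tr Y+\tr[(L-Y+F)K]$, with $K\succeq0$ and $(Y,F)$ in the compact set $0\preceq Y\preceq I$, $\|F\|_2\le1$. The largest $\tr Y$ compatible with $L-Y+F\succeq0$ is then the infimum over $K\succeq0$ of
$$J(K)=\tr LK+\|K\|_2+\sum_i(1-K_{ii})_+.$$
Write $K_{ij}=\ip{x_i}{x_j}$, so that $\tr LK=\frac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2$. Call $i$ bad if $K_{ii}<1/2$. The number $n'$ of bad indices is at most $2\sum_i(1-K_{ii})_+$. Put $u_i=x_i/\|x_i\|$ for good $i$, and give each bad index a new unit vector orthogonal to all the others. Let $\tilde K$ be the Gram matrix of the $u_i$.

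For good $i,j$ we have $\|u_i-u_j\|^2\le2\|x_i-x_j\|^2$ and $|\tilde K_{ij}|\le2|K_{ij}|$. Hence $\tr L\tilde K\le2\tr LK+2n'$ and $\|\tilde K\|_2\le2\|K\|_2+n'$. Since $\tilde K$ is a correlation matrix, $n\delta_n\le6J(K)$. \hfill$\square$\medskip

Take $B=(L-Y)/4$. It is admissible, $b\le-\delta_n/24$ and $B+F/4\succeq0$. Fix a discrepancy. Let $\Pi$ be the orthogonal projection onto $\{\one,w^0\}^\perp$, and put $M=\Pi(B+F/4)\Pi$. Then $0\preceq M\preceq I$. Since $I-\Pi$ has rank at most two,
$$\|B-M\|_2\le\|B-\Pi B\Pi\|_2+\tfrac14\le2\|B\|+\tfrac14\le\tfrac54.$$
Let $\mathcal E=\{s\ge1,\ \ip{w^0}z<0\}$. The variable $\ip{w^0-\one}z$ is symmetric and independent of $s$, so $\Pb(\mathcal E)\ge\Pb(s\ge1)/2\ge0.079$. The pair \eqref{pair} leaves $s$ and $\ip{w^0}z$ unchanged, so Lemma \ref{warp} applies to $\mathcal E$.

Let $\mathcal B$ be the event that $\hat w$ exists and $\ip v{Mz}<-\|v\|$. On $\mathcal B$, the mean in \eqref{cond} exceeds the standard deviation, so $\ip{\hat w(z)}{z'}>0$ with conditional probability at least $0.84$. The lemma gives $\Pb(\mathcal E\cap\mathcal B)\le0.6\,\Pb(\mathcal E)$. By Markov's inequality, $\Pb(\|(B-M)z\|>10)\le1/64$. So with probability at least $0.4\times0.079-1/64>0.015$, either the problem is infeasible or
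$$\alpha:=\ip v{Bz}-bs\ge|b|-11\|v\|.$$
Given $z$, the error $\sqrt n(\hat\theta-\theta^*)=\ip vy-bs$ is normal with mean $\alpha$ and standard deviation $\sigma\ge\sqrt3\|v\|/2$. With probability at least $0.3$, its modulus is at least $|\alpha|+\sigma/2$. On the event above, this is at least $(\alpha+11\|v\|)/26\ge|b|/26$. Hence
$$\Pb_B\big(\sqrt n|\hat\theta-\theta^*|\ge|b|/26\big)\ge0.004,$$
which proves the theorem.

We used only that $B$ is admissible, that $b<0$, and that the negative part of $4B$ has Frobenius norm at most one. On the line with $a_{i,i+1}=1/2$ and $n\ge3$, one may take $4B$ tridiagonal, with $1-n^{-2/5}$ on the diagonal and $-1/2$ beside it. At most $n^{4/5}$ of its eigenvalues $1-\cos(\pi j/(n+1))-n^{-2/5}$ are negative, and $4b=n^{-1}-n^{-2/5}$. So the bound of order $n^{-2/5}$ holds for stationary $1$-dependent series.

\subsection{Proof of Theorem \ref{equiv}}

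We need two more lemmas, which also serve for Theorem \ref{exact}. We set $\|v\|=\infty$ when the problem is infeasible.

\begin{lemma}\label{trunc}
Suppose that, given $z$, the variable $\eta_n$ is normal with second moment $U_n^2$, or that $\eta_n=U_n=\infty$. If $\limsup_n\E\min(\eta_n^2,m)\le R$ for every $m$, then every weak limit $U$ of $U_n$ in $[0,\infty]$ has $\E U^2\le R$.
\end{lemma}

\noindent\textit{Proof.} Fix $u>0$ and multiply $\eta_n$ by $\min(1,u/U_n)$ where $U_n$ is finite. The conditional fourth moment is then at most $3u^4$. Since $\min(x,m)\ge x-x^2/m$, we obtain for $m\ge u^2$
$$\E\min(\eta_n^2,m)\ge\E\min(U_n,u)^2-3u^4/m.$$
Let $n$, $m$ and $u$ tend to infinity in this order. \hfill$\square$

\begin{lemma}\label{demand}
Assume that $\|v\|=o_P(1)$, and that $\|v\|=O_P(\rho_n)$ for a bounded positive sequence $\rho_n$. Let $M_n\succeq0$ and $c_n\in\R^n$ have bounded norms, with $M_ne=M_nc_n=0$. Put $g_n=\ip{c_n}z$ and $Q_n=\ip v{M_nz}/\rho_n$. If $(s,g_n,Q_n)$ converges weakly to $(s,g,Q)$ and $\E|Q|<\infty$, then $s\,\E(Q\mid s,g)\ge0$ almost surely.
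\end{lemma}

\noindent\textit{Proof.} We first show that $v^0=(w^0-\one)/\sqrt n$ tends to zero. Otherwise, along a subsequence, the event $\mathcal E=\{s\le-1,\ \ip{w^0}z<0\}$ has probability bounded below. Use \eqref{pair} with $M$ the projection onto $\{\one,w^0\}^\perp$. Then $\ip v{z'}=o_P(1)$, because $\|(I-M)z\|=O_P(1)$ and $\xi'$ is independent of $v$. So $\ip{\hat w(z)}{z'}/\sqrt n=-s+o_P(1)$ is positive on $\mathcal E$ with probability tending to one. This contradicts Lemma \ref{warp}. Consequently $\ip{w^0}z/\sqrt n=-s+o_P(1)$.

We may assume that $M_n\preceq I$ and that $\rho_n$ converges. If its limit is zero, take $\tau_n=1$. Otherwise take $\tau_n\to0$ so slowly that $\|v\|^2=O_P(\tau_n)$. In both cases $\varepsilon_n=\tau_n\rho_n\to0$, and
$$Z_n:=\varepsilon_n^{-2}\ip v{(2\tau_nM_n-\tau_n^2M_n^2)v}\le2\|v\|^2/(\tau_n\rho_n^2)=O_P(1).$$
Pass to a subsequence on which $(s,g_n,Q_n,Z_n)$ converges weakly to $(s,g,Q,Z)$.

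Fix $A>0$ and use \eqref{pair} with $M=\tau_nM_n+\frac12A^2\varepsilon_n^2ee^t$. The mean and variance in \eqref{cond} are $-\varepsilon_n(Q_n+o_P(1))$ and $\varepsilon_n^2(Z_n+A^2+o(1))$. The values $s',g_n'$ computed from $z'$ differ from $s,g_n$ by $o_P(1)$. Let $J\subset(0,\infty)\times\R$ be a rectangle whose boundary is null for the law of $(s,g)$. The symmetric event
$$\{(s,g_n)\in J,\ (s',g_n')\in J,\ \ip{w^0}z<0,\ \ip{w^0}{z'}<0\}$$
differs from $\{(s,g_n)\in J\}$ by an event of vanishing probability. With $\mathsf N$ the standard normal distribution function, Lemma \ref{warp} gives in the limit
$$\E\Big[\mathbf 1_J(s,g)\Big\{\mathsf N\Big(\frac{-Q}{\sqrt{Z+A^2}}\Big)-\frac12\Big\}\Big]\le0.$$
Multiply by $A$ and let $A\to\infty$. The integrand is dominated by $|Q|$, so $\E[\mathbf 1_J(s,g)Q]\ge0$. As $J$ varies, this proves the claim on $\{s>0\}$. The reversed form of Lemma \ref{warp} proves it on $\{s<0\}$. \hfill$\square$\medskip

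\noindent\textit{(iv)$\Rightarrow$(i)$\Rightarrow$(ii).} The first implication is Theorem \ref{upper}. For the second, apply the expansion of $\mathcal I$ to $\Phi(\theta,x)=x-\theta$. The maximum in (ii) is the right endpoint of the interval $\{\mathcal I\le r^2/2\}$.\medskip

\noindent\textit{(ii)$\Rightarrow$(iii).} Work under $\Pb_B$, with $\theta_0=0$ without loss of generality. For fixed $t$, the vectors $\pm(z+ty)/\sqrt{1+t^2}$ have covariance $I+2tB/(1+t^2)$, so (ii) applies to them. It gives
$$\max_{\mathcal D(w)\le r^2/2}\ \pm n^{-1/2}\ip{w-\one}{z+ty}=r\sqrt{1+2tb+t^2}+o_P(1),$$
locally uniformly in $r>0$ by monotonicity. Take $t=0$ and $r=|s|+\epsilon$. The sublevel set is connected by \eqref{ray}. With probability tending to one it therefore meets $\{\ip wz=0\}$, and so contains $\hat w$. Since $\epsilon>0$ is arbitrary, we obtain for every $t$
$$|s+t\ip vy|\le|s|(1+tb+t^2/2)+o_P(1).$$
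Using both signs of $t$ gives $|\ip vy-bs|\le|st|/2+o_P(1)$ for every $t\ne0$. Thus $\sqrt n(\hat\theta-\theta^*)=o_P(1)$, which implies (iii).\medskip

\noindent\textit{(iii)$\Rightarrow$(iv).} Take $Y,F$ from Lemma \ref{cert}. If (iv) fails, then $\tr Y/n\to c>0$ along a subsequence. The law of $(z,v)$ does not depend on $B$. Given $z$, the error $\sqrt n(\hat\theta-\theta_0)$ is normal with second moment
$$U_n^2=\ip{e+v}{Bz}^2+\|e+v\|^2-\|B(e+v)\|^2.$$
We apply (iii) and Lemma \ref{trunc} three times. With $B=0$ we get $\|v\|=o_P(1)$. With $B=L/4$ we then get $\ip v{Lz}=o_P(1)$. With $B=Y/4$, we get that along a further subsequence $(s,\ip e{Yz},\ip v{Yz})$ converges weakly to some $(s,g,Q)$, with
\begin{equation}\label{contra}
\E(g+Q)^2\le\E g^2-c^2.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\{e,Ye\}^\perp$. For any matrices $X$ of bounded Frobenius norm, $|\ip v{Xz}|\le\|v\|\|Xz\|=o_P(1)$. Hence
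$$\ip v{\Pi Y\Pi z}=\ip v{Yz}+o_P(1),\qquad\ip v{\Pi(L-Y+F)\Pi z}=-\ip v{Yz}+o_P(1).$$
Lemma \ref{demand} applies to both matrices, with $\rho_n=1$ and $c_n=Ye$. It yields $\E(Q\mid s,g)=0$. So $\E(g+Q)^2\ge\E g^2$, which contradicts \eqref{contra}.\medskip

\noindent\textit{(iv)$\Leftrightarrow$(v).} For a partition, let $K'$ be the correlation matrix equal to $1$ within classes and to $0$ across them. Condition (v) says exactly that $\delta(K')\to0$ for some partitions, so it implies (iv).

For the converse we use hyperplane rounding \cite{GW}. Write an optimal $K$ as the Gram matrix of unit vectors. Classify the indices by the signs of the scalar products of their vectors with $t$ independent standard Gaussian vectors. Then $i$ and $j$ share a class with probability $(1-\pi^{-1}\arccos K_{ij})^t$. This lies between $1-t\sqrt{1-K_{ij}}$ and $(2/3)^t+4K_{ij}^2$. By the Cauchy--Schwarz inequality,
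$$\E\,\delta(K')\le t\sqrt{\delta_n}+\big((2/3)^t+4\delta_n^2\big)^{1/2},$$
which tends to zero for $t=\lceil\delta_n^{-1/4}\rceil$.

\subsection{Proof of Theorem \ref{exact}}

Let $\Sigma=\sum_jf_je_je_j^t$, so that $\Sigma\one=\one$. Replace $(y,z,w)$ by $(\Sigma^{-1/2}y,\Sigma^{-1/2}z,\Sigma^{1/2}w)$. This maps discrepancies to discrepancies, preserves $\hat\theta$ and $\theta^*$, and changes $\|\hat w-\one\|$ by a bounded factor. So we may assume that all $f_j=1$.

Let $H,S,P$ be the matrices with eigenvectors $e_j$ and eigenvalues $h_j,\sigma_j^2,p_j$, where $p_1=0$. Put $\ell=\sum_jh_jp_j$ and $\rho_n=\sqrt{r_n}$. Then $\ell\le\rho_n$, and $\rho_n$ is bounded. With $\xi=\sum_j\xi_je_j$,
\begin{equation}\label{eta}
\sqrt n(\hat\theta-\theta^*)=\ip v{S^{1/2}\xi}-\ip v{Hz}.
\end{equation}
The optimality conditions for \eqref{rn} are $\sigma_j^2p_j=(r_n-\ell h_j)_+$ for $j\ge2$. Here the multiplier is identified as $r_n$ by multiplying by $p_j$ and summing. Therefore
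$$SP+\ell H=r_n(I-ee^t)+\rho_nM_n,\qquad M_n=\rho_n^{-1}\sum_{j\ge2}(\ell h_j-r_n)_+\,e_je_j^t,$$
and $0\preceq M_n\preceq CI$. Define
$$Q_n=\frac{\ip v{M_nz}}{\rho_n},\qquad U_n^2=\frac{\ip v{Sv}+\ip v{Hz}^2}{r_n},\qquad\tilde U_n^2=\frac{\ip{Pz}{SPz}+\ell^2}{r_n}.$$
Since $\ip vz=s$ and $\ip ve=0$, the matrix identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
|s+Q_n|=r_n^{-1}\big|\ip v{SPz}+\ell\ip v{Hz}\big|\le U_n\tilde U_n.
\end{equation}
Here $\E\tilde U_n^2=1$, and $\tilde U_n$ is independent of $s$.

Suppose that the left side of \eqref{sharp} is a finite number $R$. The truncated risk increases with $m$, so a diagonal argument gives a subsequence along which its upper limit is at most $R$ for every $m$. By \eqref{eta} and Lemma \ref{trunc}, we may assume that $(s,Q_n,U_n,\tilde U_n)$ converges weakly to $(s,Q,U,\tilde U)$, with $\E U^2\le R$ and $\E\tilde U^2\le1$. In particular $\|v\|=O_P(\rho_n)$, and $\|v\|=o_P(1)$ under either hypothesis of the theorem.

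By \eqref{cs} and the independence of $s$ and $\tilde U$, both $Q$ and $sQ$ are integrable. Lemma \ref{demand} with $c_n=0$ gives $\E[sQ]\ge0$. Hence
$$1=\E s^2\le\E[s(s+Q)]\le\E[|s|U\tilde U]\le\big(\E U^2\ \E s^2\ \E\tilde U^2\big)^{1/2}\le\sqrt R,$$
which proves \eqref{sharp}.

For the prior $\mathcal N(\one,P)$, the weights are given by $v=sPz/\ip z{Pz}$. If $\sum p_j^2\to0$, then $\ip z{Pz}=1+o_P(1)$ and $\|v\|=o_P(1)$. The variable $\ip{Pz}{Hz}$ has mean $\ell$ and variance $2\sum h_j^2p_j^2$. This variance is $O(\sum p_j^2)$. It is also $O(r_n\ell)=O(r_n^{3/2})$, because $p_j\le Cr_n$. It is therefore $O(r_n(\sum p_j^2)^{1/3})=o(r_n)$. Now \eqref{eta} becomes
$$\sqrt n(\hat\theta-\theta^*)=s\big(\ip{Pz}{S^{1/2}\xi}-\ell\big)+o_P(\rho_n).$$
The leading term has second moment $r_n$. So the upper limit of the truncated risk is at most one for every $m$, which completes the proof.

\end{document}
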